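# Iterated Functional Risk Minimization Converges to Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional Risk Minimization (FRM) was proposed as a replacement for Empirical Risk Minimization (ERM). For models that are linear in their parameters, exact FRM is itself ERM with a new loss, so it can be applied again. We determine where this leads. For non-degenerate inputs, FRM leaves only one family of regular losses unchanged: least squares weighted through Tyler's scatter matrix. Repeated FRM carries every coercive convex loss of polynomial growth to this family exponentially fast. We find the optimal rate, which is $3/(p+2)$ for $p$ Gaussian features. Equivalently, the power method for a simple Brascamp–Lieb inequality converges from non-Gaussian starts, whereas earlier results concern its restriction to Gaussians. We also show that, with many parameters and well-spread inputs, one round of FRM already has nearly Gaussian noise.

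## 1 Introduction

Alet et al. (2024) model each data point as the output of its own randomly perturbed function. The user's loss determines how likely each perturbation is, and FRM maximizes the resulting likelihood. In linear regression with the squared loss, their objective is least squares with each point divided by its leverage. This is ERM for a different loss.

The same holds for every loss of the residual and every model that is linear in its parameters. FRM is therefore a map from losses to losses. If this map improves a loss, one should be able to apply it to its own output. **Which losses does FRM leave unchanged, and what happens to the others when it is repeated?**

One might expect different losses to keep their character, since the absolute loss estimates medians and the pinball loss estimates quantiles. We show that all of them converge to the same weighted squared loss, up to a scale and a shift.

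We prove three results.

1. We classify the losses, convex or not, for which the FRM and ERM objectives agree (Theorem 1).
2. Our main result is global convergence of iterated FRM from convex losses, with the optimal exponential rate (Theorem 2). It covers finite datasets, continuous input distributions and vector outputs.
3. We bound the distance between the noise model of one FRM round and a Gaussian, using the spectral quantity that appears in the rate (Theorem 3).

## 2 Background and related work

### 2.1 Risk minimization in function space

**Setting.** The model is $f_\theta(x)=J_x\theta$, where $\theta\in\mathbb R^p$, $p\ge2$, and $J_x$ is an $m\times p$ matrix of rank $m$. This includes fixed features and linearized networks. We write $\mathbb E_x$ for the average over an input distribution, which may be empirical, and call the law of $J_x$ the *design*. Put $c=p/m$. The number of outputs may also vary with $x$, in which case $m$ denotes its mean.

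A loss is a jointly measurable real function $L_x(z)$ of the input and the residual $z=y-f_\theta(x)$. We identify losses that differ by a function of $x$ alone.

**Functional risk minimization.** Define

$$U(\theta)=\mathbb E_xL_x(J_x\theta),\qquad Q(d\theta)\propto e^{-U(\theta)}d\theta .$$

FRM assumes that $y_i=f_{\theta_i}(x_i)$ with $\theta_i-\theta^*\sim Q$. Its normalizer does not depend on $\theta^*$ in our setting, so it maximizes

$$\sum_i\log\int_{\{\theta_i:\,J_{x_i}\theta_i=y_i\}}e^{-U(\theta_i-\theta^*)}\,d\theta_i. \tag{1}$$

We study (1) itself, without a Taylor or Laplace approximation.

### 2.2 Related work

For a finite design, $\int e^{-U}$ is a Brascamp–Lieb integral. The equation "FRM equals ERM" is its Euler–Lagrange equation, and iterated FRM is the associated power method. Carlen, Lieb and Loss (2004) and Bennett et al. (2008) characterized the extremizers by heat flow. Carlen and Cordero-Erausquin (2009) did so through entropy and Fisher information, and Theorem 1 adapts their argument to critical points. Bennett and Christ (2026) study the stability of extremizers.

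On centered quadratic losses, our iteration is a known matrix iteration. For scalar outputs it is the algorithm of Tyler (1987), whose linear convergence was analyzed by Franks and Moitra (2020). For vector outputs it is the map studied by Weber and Sra (2022), which is closely related to operator scaling (Garg et al., 2018). These are the closest convergence results we know. All of them stay within the finite-dimensional family of Gaussians, whereas Theorem 2 concerns the iteration on functions. Its entropy monotonicity follows the pattern of Blahut (1972) and Arimoto (1972).

Nearly Gaussian marginals along *uniformly random* directions go back to Sudakov (1978); see also Klartag (2007), Meckes (2012) and Bobkov et al. (2020). In FRM the directions are the data, and $Q$ is built from those same directions. Theorem 3 therefore allows an arbitrary distribution of directions. Its proof combines the generator form of Stein's method (Barbour, 1990) with a repeated Poincaré inequality, in the spirit of Chatterjee (2009).

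## 3 The FRM map: turning a loss into a loss

### 3.1 Description

Let $q_x$ be the density of $J_x\theta$ for $\theta\sim Q$. The integral in (1) equals $q_{x_i}(y_i-J_{x_i}\theta^*)$ times a factor independent of $\theta^*$ and $y_i$. Thus FRM with loss $L$ is ERM with loss

$$(\mathsf TL)_x(z)=-c\,\log\frac{q_x(z)}{q_x(0)}. \tag{2}$$

The factor $c$ does not affect the minimizer, but it does affect the next round. Theorem 1 shows that no other factor admits a regular fixed point.

We call $L$ **admissible** if $U$ is finite, convex and of polynomial growth, and $e^{-U}$ is integrable. The absolute, Huber, pinball and $|z|^s$ losses ($s\ge1$) are admissible whenever the features span $\mathbb R^p$ and have enough moments. The map $\mathsf T$ preserves admissibility (Lemma 2).

### 3.2 Fixed points of the FRM map

**Non-degenerate inputs.** Following Bennett et al. (2008), we call the design **simple** if

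$$c\,\mathbb E_x\dim(J_xY)>\dim Y\quad\text{for every subspace }\{0\}\ne Y\ne\mathbb R^p .$$

For scalar outputs, any dataset of more than $p$ feature vectors in general position is simple. For a simple design, the equation

$$\Sigma^{-1}=c\,\mathbb E_x\,J_x^\top(J_x\Sigma J_x^\top)^{-1}J_x \tag{3}$$

has a positive definite solution, unique up to scale (Auderset et al., 2008, Theorems 1 and 2). For $m=1$, $\Sigma^{-1}$ is Tyler's scatter matrix of the features. For $b\in\mathbb R^p$ and $\sigma>0$, put

$$|z|_x^2=z^\top(J_x\Sigma J_x^\top)^{-1}z,\qquad L^{b,\sigma}_x(z)=\frac{c}{2\sigma^2}\left(|z-J_xb|_x^2-|J_xb|_x^2\right).$$

**Theorem 1 (Rigidity Theorem).** *Let the design be simple. Suppose that $U$ is locally Lipschitz and $\int(1+|\theta|^2+|\nabla U|^2)e^{-U}<\infty$. Then*

$$-\log q_x(z)=\alpha L_x(z)+\mathrm{const}(x)\quad\text{almost everywhere}$$

*holds for some $\alpha>0$ if and only if $L=L^{b,\sigma}$ almost everywhere for some $b,\sigma$. In that case $\alpha=1/c$.*

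The proof is in Appendix B. In particular, a scalar loss that does not depend on $x$ can be fixed only if it is quadratic and all inputs have the same leverage.

**Why simplicity is needed.** Alet et al. (2024) recover ERM with several common losses by perturbing only the output bias. This corresponds to $J_x=I$, where every loss with $\int e^{-L}<\infty$ is fixed. More generally, for a design that is not simple, equation (3) has either no solution or several non-proportional ones (Appendix A).

## 4 Iterated FRM: converging to least squares

### 4.1 The limit and the rate

We call coordinates on $\mathbb R^p$ *Tyler coordinates* if $\Sigma=I$ in them. Let $P_x$ be the orthogonal projection onto the row space of $J_x$. In Tyler coordinates, (3) reads $c\,\mathbb E_xP_x=I$. Consider

$$A_k=c\,\mathbb E_xP_x^{\otimes k}\quad\text{acting on symmetric $k$-tensors}.$$

Let $\lambda_2$ be the largest eigenvalue of $A_2$ on traceless matrices, and let $\lambda_3$ be the largest eigenvalue of $A_3$. Put $\kappa=\max(\lambda_2,\lambda_3)$.

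**Theorem 2 (Least Squares Limit Theorem).** *Let the design be simple. Then $0<\kappa<1$. For every admissible loss $L$ there are $b\in\mathbb R^p$, $\sigma>0$ and $r,C<\infty$ such that*

$$\left|(\mathsf T^nL)_x(z)-L_x^{b,\sigma}(z)\right|\le C\,\kappa^n(1+|z|_x)^r\quad\text{for all }n\ge1,\ x,\ z. \tag{4}$$

*If $L$ is even, then $b=0$. The rate is optimal for every simple design: for some admissible $L$, no bound of the form (4) holds with $o(\kappa^n)$ in place of $\kappa^n$.*

The proof, in Appendix C, has a global part and a local part. Globally, an entropy functional increases along the iteration, and every rescaled limit point is Gaussian by Theorem 1. This does not yet exclude a drift of the scale or the center.

Locally, the difficulty is that the iterates need not have quadratic tails. For example, every iterate of the absolute loss grows linearly. The nonlinear terms are therefore not negligible far from the origin. We use convexity to show that the tails contract faster than $\kappa$, and we linearize on the remaining bounded region.

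### 4.2 One round with many parameters

Alet et al. (2024) replace (1) by a Gaussian integral, on the grounds that the model has many parameters with which to fit each point. They caution that this reasoning does not control the whole integral. The next result justifies the Gaussian shape.

Let $W_x$ be $J_x\theta$, for $\theta\sim Q$, standardized to mean zero and identity covariance. With $\xi$ standard Gaussian, define the Zolotarev distance

$$\zeta(W)=\sup\left\{\mathbb E\varphi(W)-\mathbb E\varphi(\xi):\ \varphi\in C^3,\ \sup|D^3\varphi|\le1\right\}.$$

All tensor norms $|\cdot|$ are Hilbert–Schmidt norms. Let $C_{\rm P}$ be the least constant such that $\operatorname{Var}_Q\psi\le C_{\rm P}\,\mathbb E_Q|\nabla\psi|^2$ for all locally Lipschitz $\psi$.

**Theorem 3 (One-Round Theorem).** *Take any design and any linear coordinates, and compute $P_x$ and $\lambda_3$ in them. If $Q$ has covariance $S\succeq s^2I$ with $s>0$, then*

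$$\mathbb E_x\,\zeta(W_x)\le\frac{C_{\rm P}}{3s^3}\sqrt{\frac{\lambda_3\operatorname{tr}S}{c}} .$$

*In particular:*

*(a) For every admissible loss, in coordinates where $S=I$, we have $\mathbb E_x\zeta(W_x)\le C\sqrt{m\lambda_3}$ with $C$ universal.*

*(b) If $a_0I\preceq\nabla^2U\preceq a_1I$ with $a_0>0$, then $\mathbb E_x\zeta(W_x)\le\frac13(a_1/a_0)^{3/2}\sqrt{m\lambda_3}$.*

The proof is in Appendix D. Part (a) uses the Kannan–Lovász–Simonovits theorem, which bounds the Poincaré constants of isotropic log-concave measures by a universal constant (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). The earlier bound $C_{\rm P}\le C\log p$ of Klartag (2023) gives (a) with an extra factor $\log p$.

The theorem describes the noise on the scale of its own standard deviation. Its covariance is $J_xSJ_x^\top$, and we do not claim that $S$ is close to an inverse Hessian.

## 5 Examples

For scalar outputs, let $u_x$ be the unit feature vector in Tyler coordinates. The nonzero eigenvalues of $A_k$ are those of the kernel $p\,(u_x\cdot u_{x'})^k$ under the input distribution.

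### 5.1 Gaussian and binary features

For centered non-degenerate Gaussian features, $u_x$ is uniform on the sphere. By the Funk–Hecke formula, the eigenvalues are $1$ and $\frac2{p+2}$ for $k=2$, and $\frac3{p+2}$ and $\frac6{(p+2)(p+4)}$ for $k=3$. Hence $\kappa=\frac3{p+2}$.

For features uniform on $\{\pm1\}^p$ with $p\ge3$, expanding the kernels in characters gives $\lambda_2=2/p$ and $\kappa=\lambda_3=(3p-2)/p^2$.

In both cases, symmetry makes $S$ scalar when the loss does not depend on $x$. Theorem 3 then gives $\mathbb E_x\zeta(W_x)\le C/\sqrt p$ for every such admissible loss. This includes the absolute loss, whose potential has no Hessian at its minimum.

### 5.2 Finite datasets

For $N$ points with $|u_i\cdot u_j|\le\varepsilon$ whenever $i\neq j$, the diagonal and the row sums of the kernel give $p/N\le\lambda_3\le p/N+\varepsilon$. Three equiangular lines in the plane, which correspond to Young's convolution inequality, have $\kappa=3/4$.

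### 5.3 The limiting estimator

Take a simple dataset of $N$ inputs. Let $y_i=J_{x_i}\theta_i$, with $\theta_i$ i.i.d. of mean $\bar\theta$ and covariance $S_0$. In Tyler coordinates, ERM with $L^{0,\sigma}$ returns $\hat\theta=\frac cN\sum_iP_{x_i}\theta_i$. This estimator is unbiased, and

$$\mathbb E|\hat\theta-\bar\theta|^2=\frac{c^2}{N^2}\sum_i\operatorname{tr}(P_{x_i}S_0)=\frac cN\operatorname{tr}S_0 .$$

Its risk thus depends only on the total amount of functional noise. For isotropic Gaussian noise, $\hat\theta$ is the usual minimax estimator in a Gaussian linear model. It is therefore minimax, in this norm, over all functional generative models with a given bound on $\operatorname{tr}S_0$.

## 6 Conclusion

For linear models, repeated FRM forgets the convex loss it started from, apart from a scale and a shift. The limiting weights depend only on the inputs, and so does the optimal rate.

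Our results do not cover models that are nonlinear in $\theta$, or other rescalings of the loss between rounds. The constant in (4) comes from compactness and is not explicit. For non-convex losses we have classified the regular fixed points, but convergence remains open.

## References

- F. Alet, C. Gehring, T. Lozano-Pérez, K. Kawaguchi, J. Tenenbaum, L. Kaelbling. Functional risk minimization. arXiv:2412.21149, 2024.
- S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inform. Theory*, 1972.
- C. Auderset, C. Mazza, E. Ruh. Grassmannian estimation. arXiv:0809.3697, 2008.
- A. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields*, 1990.
- J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.*, 2008.
- J. Bennett, M. Christ. Remarks on Gaussian-stability for Brascamp–Lieb inequalities. arXiv:2601.05551, 2026.
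- P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory*, 1972.
- S. Bobkov, G. Chistyakov, F. Götze. Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.*, 2020.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.
- E. Carlen, E. Lieb, M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, 2004.
- S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- C. Franks, A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*, 2020.
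- A. Garg, L. Gurvits, R. Oliveira, A. Wigderson. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *Geom. Funct. Anal.*, 2018.
- B. Klartag. A central limit theorem for convex sets. *Invent. Math.*, 2007.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- E. Meckes. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. *Geometric Aspects of Functional Analysis*, 2012.
- V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.*, 1978.
- D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 1987.
- M. Weber, S. Sra. Computing Brascamp–Lieb constants through the lens of Thompson geometry. arXiv:2208.05013, 2022.

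## A Properties of simple designs

Let $B_x$ have orthonormal rows spanning the row space of $J_x$, and write $P=P_x$. For $S\succ0$ and $r>0$, define

$$\Psi(S)=c\,\mathbb E_x\log\det(B_xSB_x^\top)-\log\det S,\qquad \rho(r)=\max_{|v|=1}c\,\mathbb E_x|Pv|^r .$$

The function $\Psi$ is invariant under scaling of $S$. Parts (a) and (b) below are standard, and we prove them for completeness.

**Lemma 1.** *For a simple design, in Tyler coordinates:*

*(a) $\Psi$ is bounded below, and the condition number of $S$ is bounded on each sublevel set of $\Psi$.*

*(b) A symmetric matrix that commutes with almost every $P$ is scalar.*

*(c) $A_1=I$, $A_2I=I$, $\kappa<1$, and $\|A_k\|\le\lambda_3$ for all $k\ge3$.*

*(d) $\rho(r)<\lambda_3$ for all $r>6$.*

**Proof.** (a) Let $X$ be symmetric and traceless, with $\|X\|=1$ and eigenvalues $a_1\ge\dots\ge a_p$. Let $Y_k$ be the span of its first $k$ eigenvectors. By Cauchy–Binet, $\det(B_xe^{tX}B_x^\top)$ is a convex combination of exponentials in $t$. So $t\mapsto\Psi(e^{tX})$ is convex and vanishes at $0$.

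Choosing a nonzero minor greedily shows that the largest exponent is $\sum_ka_k(\dim B_xY_k-\dim B_xY_{k-1})$. Bounded convergence and summation by parts give

$$\lim_{t\to\infty}\frac{\Psi(e^{tX})}t=\sum_{k<p}(a_k-a_{k+1})\left(c\,\mathbb E_x\dim J_xY_k-k\right)>0 .$$

The open sets $\{X:\Psi(e^{tX})>1\}$ increase with $t$ and cover the compact set of all such $X$. Hence one value $t_0$ works for all $X$. By convexity, $\Psi(e^{tX})\ge t/t_0$ for $t\ge t_0$.

(b) If $Y$ is an eigenspace, with orthogonal projection $P_Y$, then $\dim PY=\operatorname{tr}(PP_Y)$ almost surely. So $c\,\mathbb E_x\dim PY=\dim Y$, and simplicity forces $Y=\mathbb R^p$.

(c) The first two identities restate $c\,\mathbb E_xP=I$. For a symmetric $k$-tensor $\tau$ and $j\le k$,

$$\langle\tau,A_k\tau\rangle=c\,\mathbb E_x|P^{\otimes k}\tau|^2\le c\,\mathbb E_x|(P^{\otimes j}\otimes I)\tau|^2 .$$

The right side is the sum of the quadratic form of $A_j$ over the slices of $\tau$. Thus $\|A_k\|\le\|A_j\|\le1$.

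If $A_2\tau=\tau$, equality with $j=1$ gives $P\tau(I-P)=0$ almost surely, so $\tau$ is scalar by (b). If $A_3\tau=\tau$, equality with $j=2$ makes every slice scalar, so $\tau_{ijl}=\delta_{ij}w_l$. For $i\ne l$ we get $w_l=\tau_{iil}=\tau_{ili}=0$. Hence $\kappa<1$.

(d) Taking $\tau=v^{\otimes3}$ gives $\lambda_3\ge\rho(6)$. For every unit $v$, part (b) applied to $vv^\top$ shows that $0<|Pv|<1$ with positive probability. At a maximizer for $\rho(r)$, this gives $\rho(r)<\rho(6)$. ∎

Finally, suppose that a design is not simple but (3) has a solution, which we take to be $I$. For every $Y$ we have $c\,\mathbb E_x\dim PY\ge c\,\mathbb E_x\operatorname{tr}(PP_Y)=\dim Y$. Equality must hold for some proper $Y\neq\{0\}$, and it forces $P_Y$ to commute with almost every $P$. Then $I+P_Y$ also solves (3).

## B Proof of the Rigidity Theorem

In Appendices B and C we use Tyler coordinates and identify the residual $J_x\theta$ with $P\theta$, so that $|J_x\theta|_x=|P\theta|$. We add a constant to $U$ so that $\mu=e^{-U}$ is a probability density. Its marginal on the range of $P$ is

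$$\mu_P(z)=e^{-\ell_P(z)}=\int_{\ker P}e^{-U(z+\xi)}d\xi .$$

For $L=L^{b,\sigma}$ we have $\mu=N(b,\sigma^2I)$, and the asserted identity holds with $\alpha=1/c$.

Conversely, assume the identity. We have $\mu\in W^{1,1}$, and $\mu_P$ is locally bounded below. Therefore $\ell_P\in W^{1,1}_{\rm loc}$, with

$$\nabla\ell_P(P\theta)=s_P(\theta):=\mathbb E_\mu[P\nabla U\mid P\theta].$$

The functions $s_P$ are bounded in $L^2(\mu)$, hence locally in $L^1$, uniformly in $P$. For each $v$ and almost every $\theta$, the hypothesis gives

$$\alpha\big(U(\theta+v)-U(\theta)\big)=\mathbb E_x\int_0^1v\cdot s_P(\theta+tv)\,dt .$$

Thus $\alpha\nabla U=\mathbb E_xs_P$.

Integration by parts gives $\mathbb E_\mu\,\theta\cdot\nabla U=p$ and $\mathbb E_\mu\,\theta\cdot s_P=\mathbb E_\mu\,P\theta\cdot\nabla U=\operatorname{tr}P$. So $\alpha=m/p$. Pairing with $\nabla U$ instead of $\theta$, we obtain

$$c\,\mathbb E_x\mathbb E_\mu|s_P|^2=\mathbb E_\mu|\nabla U|^2=c\,\mathbb E_x\mathbb E_\mu|P\nabla U|^2 .$$

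Conditional expectation is an orthogonal projection, so $P\nabla U=s_P$ for almost every $P$. In particular, $P\nabla U$ depends only on $P\theta$.

Every mollification $U_\varepsilon$ then satisfies $P\nabla^2U_\varepsilon(I-P)=0$ everywhere, for these same $P$. By Lemma 1(b), $\nabla^2U_\varepsilon=a(\theta)I$. For $i\ne k$ we have $\partial_ka=\partial_i(\partial_i\partial_kU_\varepsilon)=0$, so $a$ is constant. Letting $\varepsilon\to0$ shows that $\mu=N(b,\sigma^2I)$ for some $b,\sigma$. Hence $L=c\,\ell_P=L^{b,\sigma}$. ∎

## C Proof of the Least Squares Limit Theorem

A *potential* is a finite convex function $U$ of polynomial growth with $\int e^{-U}=1$. On potentials, $\mathsf T$ acts by

$$(\Phi U)(\theta)=c\,\mathbb E_x\ell_P(P\theta)+\log Z,$$

where $Z$ normalizes $e^{-\Phi U}$. Each $\ell_P$ is convex by Prékopa's theorem. The map $\Phi$ commutes with translations and dilations of the density.

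Write $\langle\theta\rangle=1+|\theta|$ and $\|G\|_r=\sup_\theta|G(\theta)|/\langle\theta\rangle^r$. Let $\gamma$ be the standard Gaussian measure. Constants $C$ may change from line to line, but never depend on $P$ or on the iteration number.

Let $U_n=\Phi^nU$ and $\mu_n=e^{-U_n}$. Let $b_n$ be the mean of $\mu_n$, and put $\sigma_n^2=\operatorname{tr}\operatorname{Cov}(\mu_n)/p$. Define $V_n$ and $G_n$ by

$$V_n(\theta)=U_n(b_n+\sigma_n\theta)-p\log\sigma_n=\tfrac12|\theta|^2+G_n(\theta)+\mathrm{const},\qquad\int G_n\,d\gamma=0 .$$

With $\beta_n=(b_{n+1}-b_n)/\sigma_n$ and $s_n=\sigma_{n+1}/\sigma_n$, we have

$$V_{n+1}(\theta)=(\Phi V_n)(\beta_n+s_n\theta)-p\log s_n. \tag{5}$$

### C.1 Global convergence of the shape

We use a standard fact (see Lovász and Vempala, 2007, Section 5). A centered log-concave density $e^{-V}$ on $\mathbb R^k$, with covariance between $K^{-1}I$ and $KI$, satisfies

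$$V(\theta)\ge a|\theta|-C_0\ \text{ everywhere},\qquad V(\theta)\le C_0\ \text{ for }|\theta|\le a, \tag{6}$$

where $a>0$ and $C_0$ depend only on $k$ and $K$. Since Gaussians maximize entropy, it follows that every log-concave density $\nu$ has entropy $h(\nu)=\frac12\log\det\operatorname{Cov}(\nu)+O_k(1)$.

**Lemma 2.** *Let $r\ge7$. There is $\rho'<1$, depending only on the design and $r$, with the following property. If a potential $V$ satisfies (6) and $V\le C_0+M|\theta|^r$, then*

$$\tfrac a2|z|-C\le\ell_P(z)\le C+CM|z|^r,\qquad\tfrac a2|\theta|-C\le\Phi V(\theta)\le C+\rho'M|\theta|^r,$$

*where $C$ depends on $V$ only through $a$ and $C_0$.*

Every potential satisfies these hypotheses for some constants, so $\Phi$ maps potentials to potentials.

**Proof.** By Lemma 1, we can fix $\eta\in(0,1)$ with $\rho':=(1-\eta)^{1-r}\rho(r)<1$. For $|\xi|\le\eta a$, convexity gives

$$V(z+\xi)\le(1-\eta)V\!\left(\tfrac z{1-\eta}\right)+\eta V\!\left(\tfrac\xi\eta\right)\le C_0+(1-\eta)^{1-r}M|z|^r .$$

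Hence $\ell_P(z)\le C+(1-\eta)^{1-r}M|z|^r$. From (6) we also get $\ell_P\le C$ for $|z|\le a/2$. The lower bound on $\ell_P$ follows from $|z+\xi|\ge(|z|+|\xi|)/2$.

Now average over $x$, using $c\,\mathbb E_x|P\theta|\ge c\,\mathbb E_x|P\theta|^2/|\theta|=|\theta|$. This gives $|\log Z|\le C$ and both bounds on $\Phi V$. ∎

**Lemma 3.** *If $\|U\|_{r_0}<\infty$ with $r_0\ge7$, then $\|G_n\|_r\to0$ for every $r>r_0$.*

**Proof.** Put $F(\mu)=h(\mu)-c\,\mathbb E_xh(\mu_P)$, and let $D$ denote relative entropy. For $\mu=e^{-U}$ and $\mu'=e^{-\Phi U}$, direct computation gives

$$D(\mu\|\mu')=\log Z-F(\mu),\qquad F(\mu')=\log Z+c\,\mathbb E_xD(\mu'_P\|\mu_P).$$

Therefore $F(\mu_{n+1})\ge F(\mu_n)+D(\mu_n\|\mu_{n+1})$.

We also have $F(\mu_n)=-\frac12\Psi(\operatorname{Cov}\mu_n)+O(1)$. By Lemma 1(a), $F(\mu_n)$ is bounded above, so $D(\mu_n\|\mu_{n+1})\to0$. Since $F(\mu_n)\ge F(\mu_0)$, the covariances have bounded condition number. Thus all $V_n$ satisfy (6) with the same constants.

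By Lemma 2, the densities $e^{-V_n}$ and $e^{-\Phi V_n}$ have a common exponential envelope. By Pinsker's inequality, their $L^1$ distance tends to zero. The differences of their first two moments therefore tend to zero, so $\beta_n\to0$ and $s_n\to1$.

Let $M_n\ge0$ be the least constant with $V_n\le C_0+M_n|\theta|^{r_0}$. By (6), only points with $|\theta|\ge a$ matter for this constant. Equation (5) and Lemma 2 give

$$M_{n+1}\le C+\rho'\,(s_n+|\beta_n|/a)^{r_0}M_n .$$

Hence $M_n$ is bounded.

The convex functions $V_n$ are thus locally uniformly bounded. Every subsequence has a further subsequence converging locally uniformly to a potential $V$, whose density has mean zero and second moment $p$. The bounds of Lemma 2 and dominated convergence give $\Phi V_n\to\Phi V$ pointwise along this subsequence. So $\Phi V=V$.

A convex function of polynomial growth has a polynomially bounded gradient. Theorem 1 therefore applies to the loss $c\,\ell_P$ built from $V$, and shows that $e^{-V}$ is standard Gaussian. Consequently $G_n\to0$ locally uniformly. Since $\|G_n\|_{r_0}$ is bounded, the lemma follows. ∎

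### C.2 The nonlinear estimate

**Lemma 4.** *Fix $r\ge7$. Let $V=\frac12|\theta|^2+G$ be convex, with $\delta=\|G\|_r$ sufficiently small. For $z$ in the range of $P$ and $\xi$ standard Gaussian on $\ker P$, put $g_P(z)=-\log\mathbb Ee^{-G(z+\xi)}$. Then*

$$|g_P(z)|\le\delta|z|^r+C\delta\langle z\rangle^{r-1/2}, \tag{7}$$

$$|g_P(z)-\mathbb EG(z+\xi)|\le C\delta^2\langle z\rangle^{2r}. \tag{8}$$

*Moreover, for each fixed polynomial $\varphi$,*

$$\int\varphi e^{-G}d\gamma=\int\varphi\,(1-G)\,d\gamma+O(\delta^2). \tag{9}$$

The exact coefficient of $|z|^r$ in (7) is what will make the tails contract.

**Proof.** We may assume $\delta>0$. Jensen's inequality gives

$$g_P(z)\le\mathbb EG(z+\xi)\le\delta|z|^r+C\delta\langle z\rangle^{r-1}.$$

For the lower bound in (7), put $R=\delta^{-1/(r-1)}$.

*Case $|z|\ge R$.* Comparing $V(0)$ with the values on the unit sphere, convexity gives $V(y)\ge|y|/3-1$ everywhere.

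For $y=z+\xi$, the point $y'=|z|\,y/|y|$ lies between $0$ and $y$. Hence $V(y')\le\max(V(0),V(y))\le V(y)+2$, and

$$V(y)\ge w:=\tfrac12|z|^2-\delta\langle z\rangle^r-2 .$$

Average these two lower bounds on $V(y)$, giving the first the weight $|z|^{-2}$. Since $w\le|z|^2/2$, this yields

$$V(z+\xi)\ge w-\tfrac32+\frac{|\xi|}{3|z|^2}.$$

Integrating $e^{-V}$ over the fiber gives $g_P(z)\ge-\delta\langle z\rangle^r-C\log|z|$. Finally, $\log|z|\le|z|^{1/2}\le\delta|z|^{r-1/2}$, which proves (7) in this case.

*Case $|z|\le R$.* By the mean value theorem,

$$|G(z+\xi)|\le\delta\langle z\rangle^r+\Delta,\qquad\Delta:=r\delta\,(\langle z\rangle+|\xi|)^{r-1}|\xi|\le C\delta\langle z\rangle^{r-1}\langle\xi\rangle^r .$$

For $|\xi|\le R$ we also have $\Delta\le C|\xi|$ and $|G(z+\xi)|\le CR$.

The convex function $\xi\mapsto\frac12|\xi|^2+G(z+\xi)$ is thus $O(R)$ at the origin and at least $R^2/2-CR$ on $|\xi|=R$. For small $\delta$, it is therefore at least $R|\xi|/4$ when $|\xi|\ge R$. It follows that

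$$\mathbb E\left[1+|G|+e^{-G};\ |\xi|>R\right]\le\delta^2, \tag{10}$$

where $G=G(z+\xi)$. Using $e^\Delta\le1+\Delta e^\Delta$ on $|\xi|\le R$, we get

$$\mathbb Ee^{-G}\le e^{\delta\langle z\rangle^r}\left(1+C\delta\langle z\rangle^{r-1}\right).$$

This completes the proof of (7).

If $\delta\langle z\rangle^r\ge1$, then (8) follows from (7). Otherwise $|z|\le R$, and $|G|\le1+C|\xi|$ for $|\xi|\le R$. By $\log t\le t-1$ and (10),

$$0\le\mathbb EG-g_P\le\mathbb E[e^{-G}-1+G]\le\mathbb E\left[G^2e^{|G|};|\xi|\le R\right]+\delta^2\le C\delta^2\langle z\rangle^{2r}.$$

The same estimates with $P=0$, and with a factor $|\varphi(\xi)|$ inside the expectations, prove (9). ∎

### C.3 The linear estimate

For a matrix $M$ with $\|M\|\le1$, define the Mehler operator

$$\Gamma_MG(\theta)=\mathbb E\,G\big(M\theta+(I-MM^\top)^{1/2}\xi\big),\qquad\xi\sim\gamma .$$

These operators satisfy $\Gamma_M\Gamma_{M'}=\Gamma_{M'M}$. By (8), the linearization of $\Phi$ is $A=c\,\mathbb E_x\Gamma_P$, which is self-adjoint on $L^2(\gamma)$.

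The operator $\Gamma_P$ sends $e^{v\cdot\theta-|v|^2/2}$ to $e^{Pv\cdot\theta-|Pv|^2/2}$. So $A$ acts as $A_k$ on Hermite polynomials of degree $k$. It fixes every element of

$$\mathcal K=\operatorname{span}\{\theta_1,\dots,\theta_p,|\theta|^2-p\}.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal K$ in $L^2(\gamma)$.

**Lemma 5.** *If $k\ge7$ is an integer and $\int G\,d\gamma=0$, then $\|A^n(G-\Pi G)\|_k\le C\kappa^n\|G\|_k$.*

**Proof.** Write $G-\Pi G=G'+H$, where $G'$ is a polynomial of degree less than $k$ and $H$ is orthogonal to all such polynomials. Both have norm at most $C\|G\|_k$. Lemma 1(c) and the equivalence of norms in finite dimension give the required bound for $G'$.

For $H$, we claim that

$$|\Gamma_MH(\theta)|\le C\|H\|_k\,t^k,\qquad t:=\|M\|\langle\theta\rangle. \tag{11}$$

For $t\ge\frac12$, this follows from $|\Gamma_MH(\theta)|\le C\|H\|_k\langle M\theta\rangle^k$. For $t=0$, both sides vanish. For $0<t<\frac12$, put $v=M\theta/t$ and $X=MM^\top/t^2$, so that $|v|\le1$ and $\|X\|\le1$. Consider

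$$\omega(s)=\int H\,dN(sv,I-s^2X),\qquad0\le s\le\tfrac12 .$$

At $s=0$, the $j$th derivative of this Gaussian density is the density of $\gamma$ times a polynomial of degree at most $j$. Thus $\omega^{(j)}(0)=0$ for $j<k$. Differentiating the density also gives $|\omega^{(k)}|\le C\|H\|_k$ on $[0,\frac12]$. Taylor's theorem at $s=t$ proves (11).

Now $A^n=c^n\,\mathbb E\,\Gamma_{M}$, where $M$ is a product of $n$ independent copies of $P$. Conditioning on one factor at a time gives $c^n\mathbb E|Me_i|^k\le\rho(k)^n$ for each basis vector $e_i$. Therefore $c^n\mathbb E\|M\|^k\le C\rho(k)^n\le C\kappa^n$ by Lemma 1(d). Averaging (11) finishes the proof. ∎

### C.4 Exponential convergence

Fix an integer $r\ge8$ and write $\delta_n=\|G_n\|_r$.

**Lemma 6.** *There are $\delta_*,K>0$, depending only on the design and $r$, such that $\delta_0\le\delta_*$ implies, for all $n$,*

$$\delta_n\le K\kappa^n\delta_0,\qquad|\beta_n|+|s_n-1|\le C\delta_n^2 .$$

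**Proof.** Suppose that $\delta_n$ is small. The normalization of $V_n$ says that $\int\varphi e^{-G_n}d\gamma=0$ for all $\varphi\in\mathcal K$. By (9), $\Pi G_n=O(\delta_n^2)$.

Up to a constant, $\Phi V_n=\frac12|\theta|^2+G^+$, where $G^+(\theta)=c\,\mathbb E_xg_P(P\theta)$. Lemma 4 gives

$$|G^+(\theta)|\le\rho(r)\delta_n|\theta|^r+C\delta_n\langle\theta\rangle^{r-1/2},\qquad\|G^+-AG_n\|_{2r}\le C\delta_n^2. \tag{12}$$

In particular, $\int G^+d\gamma$ and $\Pi G^+$ are $O(\delta_n^2)$. Applying (9) to $G^+$ shows that $|\beta_n|+|s_n-1|\le C\delta_n^2$.

The convex function $\frac12|\theta|^2+G^+$ is $O(\langle\theta\rangle^r)$, so its gradient is $O(\langle\theta\rangle^{r-1})$. The substitution in (5) therefore changes it by $O(\delta_n^2\langle\theta\rangle^r)$. Hence $\|G_{n+1}-G^+\|_r\le C\delta_n^2$.

Combining this with (12) has two consequences. First,

$$G_{n+1}=A(G_n-\Pi G_n)+E_n,\qquad\|E_n\|_{2r}\le C\delta_n^2,\qquad\int E_n\,d\gamma=0. \tag{13}$$

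Second, since $\rho(r)<\kappa$, there is a fixed $t_0$ such that

$$|G_{n+1}(\theta)|\le\kappa\,\delta_n\langle\theta\rangle^r\quad\text{for }|\theta|\ge t_0 .$$

On $|\theta|\le t_0$ the weights $\langle\theta\rangle^r$ and $\langle\theta\rangle^{2r}$ are comparable, and there we iterate (13) and use Lemma 5 with $k=2r$. As long as $\delta_0,\dots,\delta_n$ are small, we obtain

$$\delta_{n+1}\le\max\Big\{\kappa\delta_n,\ \ C_1\kappa^{n+1}\delta_0+C_1\sum_{j\le n}\kappa^{n-j}\delta_j^2\Big\}$$

for some $C_1\ge1$.

Take $K=2C_1$. If $\delta_j\le K\kappa^j\delta_0$ for all $j\le n$, the sum is at most $K^2\delta_0^2\kappa^n/(1-\kappa)$. This is at most $\kappa^{n+1}\delta_0$ when $\delta_*$ is small, which closes the induction. ∎

**Proof of (4).** By Lemma 3, for large $r$ we can apply Lemma 6 from some iterate onward. Then $\delta_n=O(\kappa^n)$. Moreover, $\sigma_n\to\sigma\in(0,\infty)$ and $b_n\to b$, both with error $O(\kappa^{2n})$.

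Up to a function of $x$,

$$(\mathsf T^{n+1}L)_x(J_x\theta)=\frac{c\,|P(\theta-b_n)|^2}{2\sigma_n^2}+c\,g_P\!\left(\frac{P(\theta-b_n)}{\sigma_n}\right),$$

where $g_P$ is built from $G_n$. Subtracting the value at $\theta=0$ and using (7) gives (4) for large $n$. Lemma 2 covers the finitely many earlier iterates. If $L$ is even, then every $U_n$ is even and $b_n=0$. ∎

### C.5 Optimality of the rate

Let $\varphi$ be a nonzero Hermite polynomial of degree $2$ or $3$ with $A\varphi=\kappa\varphi$. It is orthogonal to the constants and to $\mathcal K$. Choose $\chi\in C_c^\infty$, also orthogonal to the constants and to $\mathcal K$, with $\int\chi\varphi\,d\gamma=1$.

For small $\varepsilon>0$, the function $U=\frac12|\theta|^2+\varepsilon\chi+\mathrm{const}$ is a potential. By (9), $G_0=\varepsilon\chi+O(\varepsilon^2)$ in $\|\cdot\|_8$. Put $a_n=\int G_n\varphi\,d\gamma$. Equation (13) and Lemma 6 give

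$$a_0=\varepsilon+O(\varepsilon^2),\qquad a_{n+1}=\kappa a_n+O(\varepsilon^2\kappa^{2n}).$$

Thus $a_n\ge\varepsilon\kappa^n/2$ for all $n$, once $\varepsilon$ is small.

The loss $L=c\,\ell_P$ built from $U$ is admissible, and the potential of $\mathsf T^nL$ is $U_{n+1}$. Suppose that (4) held for it with $o(\kappa^n)$, for some $b,\sigma,r$. Averaging over $x$ would give

$$U_{n+1}(\theta)=\frac{|\theta-b|^2}{2\sigma^2}+\mathrm{const}+o(\kappa^n)\langle\theta\rangle^r .$$

The sequences $b_n$ and $\sigma_n$ are bounded, and $\varphi$ is orthogonal to every translate and dilate of $|\theta|^2$. It would follow that $a_{n+1}=o(\kappa^n)$, a contradiction. This completes the proof of Theorem 2. ∎

## D Proof of the One-Round Theorem

We may assume that $Q$ is centered and that $C_{\rm P}<\infty$, so all its moments are finite. Up to a rotation, which does not change $\zeta$, we have $W_x=R_x\theta$ with $R_x=(B_xSB_x^\top)^{-1/2}B_x$. These matrices satisfy

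$$R_xSR_x^\top=I,\qquad R_x=R_xP_x,\qquad\|R_x\|\le1/s .$$

The first two moments of $W_x$ and $\xi$ agree. We may therefore restrict $\zeta$ to test functions whose second-order Taylor polynomial at $0$ vanishes, and by separability to a countable family of them. It suffices to bound $\mathbb E_x[\mathbb E\varphi_x(W_x)-\mathbb E\varphi_x(\xi)]$ for an arbitrary measurable choice $\varphi_x$ from this family.

The function

$$g_x(w)=\int_0^\infty\left[\mathbb E\varphi_x\big(e^{-t}w+\sqrt{1-e^{-2t}}\,\xi\big)-\mathbb E\varphi_x(\xi)\right]dt$$

solves $w\cdot\nabla g_x-\Delta g_x=\varphi_x-\mathbb E\varphi_x(\xi)$. Differentiating under the integral gives $|D^3g_x|\le\int_0^\infty e^{-3t}dt=\frac13$.

We combine all inputs into one function $\psi(\theta)=\mathbb E_xg_x(R_x\theta)$, and put $H=\mathbb E_Q\nabla^2\psi$. Then

$$\mathbb E_x\left[\mathbb E\varphi_x(W_x)-\mathbb E\varphi_x(\xi)\right]=\mathbb E_Q\left[\theta\cdot\nabla\psi-\operatorname{tr}(S\nabla^2\psi)\right]=\mathbb E_Q\,\theta\cdot(\nabla\psi-H\theta).$$

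Since $\theta$ is centered, Cauchy–Schwarz and two applications of the Poincaré inequality bound this by

$$\sqrt{\operatorname{tr}S}\,\left(C_{\rm P}\,\mathbb E_Q|\nabla^2\psi-H|^2\right)^{1/2}\le\sqrt{\operatorname{tr}S}\;C_{\rm P}\,\sup|D^3\psi| .$$

At each point, $D^3\psi=\mathbb E_x\tau_x$, where $\tau_x=P_x^{\otimes3}\tau_x$ and $|\tau_x|\le1/(3s^3)$. For every symmetric unit tensor $\tau$,

$$\langle\tau,D^3\psi\rangle\le\frac{\mathbb E_x|P_x^{\otimes3}\tau|}{3s^3}\le\frac1{3s^3}\sqrt{\frac{\lambda_3}c}.$$

This proves the main inequality.

For (a), take $s=1$ and $\operatorname{tr}S=p$, and use the universal bound on $C_{\rm P}$. For (b), the variance inequality of Brascamp and Lieb (1976) gives $C_{\rm P}\le1/a_0$, and hence $\operatorname{tr}S\le p/a_0$. The Cramér–Rao inequality gives $S\succeq(\mathbb E_Q\nabla^2U)^{-1}\succeq I/a_1$. Substituting these bounds gives (b). ∎
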